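# A Short Proof of Unbiasedness and Finite Variance for the Antithetic Unbiased Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasra, Maama and Ombao estimate the filter of a partially observed diffusion by randomizing both the discretization level and the sample size of an antithetic coupled particle filter. Their main theorem states that, for suitable randomizations, the estimator is unbiased and has finite variance. We give a short and self-contained proof. The existing argument needs error estimates that decay in the level and the sample size simultaneously. We show that two elementary estimates, each decaying in only one parameter, are enough. The proof needs neither ellipticity nor second derivatives, and it gives explicit randomizations that work for all bounded Lipschitz test functions.

## 1 Introduction

Consider the diffusion process

$$dX_t=\alpha(X_t)\,dt+\beta(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d, \tag{1.1}$$

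with coefficients $\alpha:\mathbb R^d\to\mathbb R^d$ and $\beta:\mathbb R^d\to\mathbb R^{d\times d}$, driven by a standard Brownian motion $W$. Noisy measurements arrive at integer times, and one wants the conditional law of the current state. A particle filter for this problem has two sources of bias: the time step and the finite number of particles.

The randomization methods of [10, 12, 13] turn a convergent sequence of biased estimators into one unbiased estimator. Jasra, Law and Yu [7] applied them twice to the multilevel particle filter of [6], removing both biases. Jasra, Maama and Ombao [9] replaced that filter by their antithetic version [8], which is built on the scheme of Giles and Szpruch [4]. Theorem 4.1 of [9], our subject, asserts that the resulting estimator can be made unbiased with finite variance.

The proofs in [7] and [9], which are the closest earlier work, bound the Monte Carlo error of a *difference* of coupled filters. In [9] this requires a decomposition of a combination of three ratios, and second moment, fourth moment and bias estimates for the coupled system. These are imported from [8, Lemmata C.4 and C.8–C.11], and they rest in turn on an analysis of the antithetic cancellation. We use none of this. The contributions of this note are:

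1. A reduction of the theorem to the error bound for one ordinary particle filter and a first moment bound on the distance between coupled particles.
2. Complete proofs of these bounds, and of the discretization estimate behind them, from elementary inequalities.
3. A statement with weaker assumptions than those of [9] and with explicit randomizations.

The idea in 1. is as follows. The increment of the estimator at level $l$ with about $2^p$ particles has second moment $\mathcal O(2^{-p})$ uniformly in $l$, and $\mathcal O(2^{-l/2})$ uniformly in $p$. A geometric mean of the two bounds decays geometrically in both indices, and the theorem needs nothing more. This way of obtaining mixed decay at a reduced rate is folklore in sparse-grid and multi-index approximation (see [5] for that setting).

The estimates in 2. also have precedents. Lemma A.1 is the classical local-to-global argument for mean square errors [11]; compare [4, Lemmata 4.2 and 4.6] and [8, Lemma B.1]. Lemma A.3 is the textbook induction for particle filters [2, 3]. A truncated distance like that of Lemma A.4, with the same order, appears for pairs of particles in [6] as one input to a finer variance analysis. We control it by a one-step recursion that does not follow genealogies; a recursion of this kind is used for a different coupling in [1].

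Section 2 sets out the model and its discretization, and Section 3 recalls the two particle algorithms. Section 4 defines the estimator and proves the theorem. The assumptions and four supporting lemmata are in the appendix.

## 2 Model and Discretization

### 2.1 State-Space Model

Put $\mathsf X=\mathbb R^d$. The observations are fixed, and $g_n(x)$ is the likelihood of the $n$th observation when $X_n=x$. The filter at time $k\in\mathbb N$ is

$$\pi_k(\varphi)=\frac{\mathbb E\big[\varphi(X_k)\prod_{n=1}^k g_n(X_n)\big]}{\mathbb E\big[\prod_{n=1}^k g_n(X_n)\big]}. \tag{2.1}$$

### 2.2 Time Discretization

One step of the truncated Milstein scheme [4, (4.2)] is the map

$$F_\Delta(x,z)=x+\alpha(x)\Delta+\beta(x)z+H_\Delta(x,z),$$

where

$$H_{\Delta,i}(x,z)=\sum_{j,m=1}^d h_{ijm}(x)\big(z_jz_m-\Delta\,\mathbb I_{\{j=m\}}\big),\qquad h_{ijm}=\frac12\sum_{r=1}^d\beta_{rm}\frac{\partial\beta_{ij}}{\partial x_r}.$$

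Let $\Delta_l=2^{-l}$. Write $K^l$ for the Markov kernel given by $2^l$ applications of $F_{\Delta_l}$ with independent $\mathcal N_d(0,\Delta_lI_d)$ inputs.

For $l\ge1$ the antithetic scheme moves a triple $u=(x^1,x^2,x^3)$. Set $\Delta=\Delta_l$ and cut $[0,1]$ into blocks of length $2\Delta$. If $Z$ and $Z'$ are the increments of $W$ over the two halves of a block, the update over that block is

$$u\longmapsto\Big(F_\Delta\big(F_\Delta(x^1,Z),Z'\big),\ \ F_{2\Delta}(x^2,Z+Z'),\ \ F_\Delta\big(F_\Delta(x^3,Z'),Z\big)\Big). \tag{2.2}$$

The components are called fine, coarse and antithetic. The resulting kernel over $[0,1]$ is denoted $\check K^l$. Its marginals are $K^l$, $K^{l-1}$ and $K^l$.

The discretized filter $\pi_k^l$ is (2.1) with $(X_n)$ replaced by the $K^l$-chain started at $x_0$. Equivalently, with $\Psi_n(\mu)(f)=\mu(g_nf)/\mu(g_n)$,

$$\eta_1^l=K^l(x_0,\cdot),\qquad \pi_n^l=\Psi_n(\eta_n^l),\qquad \eta_{n+1}^l=\pi_n^lK^l. \tag{2.3}$$

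**Remark 2.1.** The arXiv version of [9] omits the indicator in $H_\Delta$. We read this as a misprint for the scheme of [4]. Taken literally, that formula is the scheme above for the drift $\alpha_i-\sum_{j\ne m}h_{ijm}$, which is bounded and Lipschitz under the assumptions of [9]. Our proof would apply unchanged, and the target would be the filter of this modified diffusion.

## 3 Review of Existing Methods

The estimator is built from the ordinary particle filter (PF) and the coupled particle filter (CPF) of [8].

**Algorithm 1 (PF at level $s$ with $N$ particles).**

1. Draw $X_1^1,\dots,X_1^N$ independently from $K^s(x_0,\cdot)$.
2. Given the particles up to time $n$, set $\hat\eta_n=\frac1N\sum_i\delta_{X_n^i}$. Draw $X_{n+1}^1,\dots,X_{n+1}^N$ independently from $\Psi_n(\hat\eta_n)K^s$.

**Algorithm 2 (CPF at level $l\geq 1$ with $N$ triples $U_n^i=(X_n^{i,1},X_n^{i,2},X_n^{i,3})$).**

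1. Draw $U_1^1,\dots,U_1^N$ independently from $\check K^l((x_0,x_0,x_0),\cdot)$.
2. Given the triples up to time $n$, set
$$w_j^m=\frac{g_n(X_n^{m,j})}{\sum_{r=1}^N g_n(X_n^{r,j})},\qquad \underline w^m=\min_{j\in\{1,2,3\}}w_j^m,\qquad \lambda=\sum_{m=1}^N\underline w^m .$$
3. Independently for each $i\in\{1,\dots,N\}$:
   - With probability $\lambda$, draw a common index $A_1=A_2=A_3$ from the mass function $m\mapsto\underline w^m/\lambda$. Otherwise draw $(A_1,A_2,A_3)$ from any coupling of the three mass functions $m\mapsto(w_j^m-\underline w^m)/(1-\lambda)$.
   - Draw $U_{n+1}^i$ from $\check K^l\big((X_n^{A_1,1},X_n^{A_2,2},X_n^{A_3,3}),\cdot\big)$.

In step 3, $A_j=m$ with probability $\underline w^m+(w_j^m-\underline w^m)=w_j^m$. Hence **each component of the CPF, viewed alone, is a PF**. The levels are $l$, $l-1$ and $l$ respectively.

## 4 Unbiased Particle Filter

### 4.1 The Estimator of [9]

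Fix a time $k$, a test function $\varphi$, a base level $\underline L\in\mathbb N_0$ and integers $0=N_{-1}<N_0<N_1<\cdots$.

At level $\underline L$, run independent PFs of sizes $N_q-N_{q-1}$, $q=0,1,\dots$. Let $\mu_p$ be the empirical measure of the $N_p$ particles at time $k$ from runs $0,\dots,p$. At a level $l>\underline L$ do the same with CPFs, which gives one empirical measure $\mu_p^j$ for each component $j$. Define $D_{l,-1}=0$ and, for $p\ge0$,

$$D_{l,p}=\begin{cases}\Psi_k(\mu_p)(\varphi), & l=\underline L,\\[2pt] \tfrac12\Psi_k(\mu_p^1)(\varphi)+\tfrac12\Psi_k(\mu_p^3)(\varphi)-\Psi_k(\mu_p^2)(\varphi), & l>\underline L.\end{cases}$$

Note that $|D_{l,p}|\le2\|\varphi\|_\infty$. The quantity being approximated is

$$D_{l,\infty}:=\pi_k^l(\varphi)-\pi_k^{l-1}(\varphi),\qquad\text{with the convention }\pi_k^{\underline L-1}(\varphi)=0 .$$

Let $\mathbb P_L$ and $\mathbb P_P$ be positive mass functions on $\{\underline L,\underline L+1,\dots\}$ and $\mathbb N_0$. Draw $L\sim\mathbb P_L$ and $P\sim\mathbb P_P$, independently of each other and of the particle systems. The estimator $\widehat{\pi_k(\varphi)}$ of [9] is the average of $M$ independent copies of

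$$Y=\frac{D_{L,P}-D_{L,P-1}}{\mathbb P_L(L)\,\mathbb P_P(P)} .$$

### 4.2 Mathematical Results

Assumptions (B1–2) are stated in the appendix and are implied by (A1–2) of [9]. The test functions in [9] are bounded with bounded first and second derivatives, so they are Lipschitz. The following result therefore contains [9, Theorem 4.1].

**Theorem 4.1.** *Assume (B1–2). Let $N_0\in\mathbb N$ and*

$$N_p=2^pN_0,\qquad \mathbb P_L(l)\propto2^{-al},\qquad \mathbb P_P(p)\propto2^{-bp},$$

*where $a,b>0$ and $2a+b<1$ (for instance $a=b=\frac14$). Then, for every $k\in\mathbb N$ and every bounded Lipschitz $\varphi$, the estimator $\widehat{\pi_k(\varphi)}$ has mean $\pi_k(\varphi)$ and finite variance.*

*Proof.* It suffices to consider $Y$. Put $v_{l,p}=\mathbb E[(D_{l,p}-D_{l,p-1})^2]$. Lemmata A.3 and A.4 give a constant $C$, independent of $l\ge\underline L$ and $p\ge0$, such that

$$\mathbb E[(D_{l,p}-D_{l,\infty})^2]\le C2^{-p},\qquad \mathbb E[D_{l,p}^2]\le C2^{-l/2}. \tag{4.1}$$

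The first bound yields $v_{l,p}\le C2^{-p}$, the case $p=0$ following from $|D_{l,0}|\le2\|\varphi\|_\infty$. The second yields $v_{l,p}\le C2^{-l/2}$. Choose $\theta$ with $2a<\theta<1-b$. Then

$$v_{l,p}=v_{l,p}^{\theta}\,v_{l,p}^{1-\theta}\le C\,2^{-\theta l/2}\,2^{-(1-\theta)p},$$

and so

$$\mathbb E[Y^2]=\sum_{l,p}\frac{v_{l,p}}{\mathbb P_L(l)\mathbb P_P(p)}\le C\sum_{l\ge\underline L}2^{-(\theta/2-a)l}\sum_{p\ge0}2^{-(1-\theta-b)p}<\infty .$$

In particular $Y$ is integrable, and Fubini's theorem gives

$$\mathbb E[Y]=\sum_{l\ge\underline L}\sum_{p\ge0}\mathbb E[D_{l,p}-D_{l,p-1}]=\sum_{l\ge\underline L}D_{l,\infty}=\lim_{l\to\infty}\pi_k^l(\varphi)=\pi_k(\varphi).$$

Both sums telescope. The limit in $p$ is identified by the first bound in (4.1), and the limit in $l$ by Lemma A.2. $\square$

The geometric mean gives up sharpness in the exponents. The joint bound stated in [9, Lemma A.4] would allow a wider range of $(a,b)$, and the cost comparison in [9] relies on a still stronger bound that is conjectured there. Neither bound is part of the theorem, and we make no claim about them. As in [9], the expected cost of the estimator is infinite.

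## A Proofs

### A.1 Some Notations

We write $|\cdot|$ for the Euclidean norm, $\|f\|_\infty=\sup|f|$ and $\|\xi\|_2=\mathbb E[|\xi|^2]^{1/2}$. For a measure $\mu$ and a kernel $K$, we set $\mu(f)=\int f\,d\mu$ and $K(f)(x)=\int f(y)K(x,dy)$. The finite constant $C$ may change from line to line. It may depend on the model, $k$, $\varphi$ and $\underline L$. It never depends on the level, on $p$, on the number of particles or on starting points.

The assumptions are:

- **(B1)** $\alpha$ and $\beta$ are bounded and Lipschitz, and $\beta$ is continuously differentiable.
- **(B2)** Each $g_n$ is bounded and Lipschitz, and $\inf g_n>0$.

Under (B1) each $h_{ijm}$ is bounded. For probability measures $\mu,\nu$ and bounded measurable $f$ we have the identity

$$\Psi_n(\mu)(f)-\Psi_n(\nu)(f)=\frac{[\mu-\nu](g_nf)-\Psi_n(\nu)(f)\,[\mu-\nu](g_n)}{\mu(g_n)} .$$

Under (B2) it gives, for $n\le k$,

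$$|\Psi_n(\mu)(f)-\Psi_n(\nu)(f)|\le C\big\{|[\mu-\nu](g_nf)|+\|f\|_\infty|[\mu-\nu](g_n)|\big\}. \tag{A.1}$$

### A.2 Technical Results

**Lemma A.1.** *Assume (B1) and let $l\ge1$. Drive the three components of (2.2) and a solution of the equation in (1.1) by the same Brownian motion, from arbitrary deterministic starting points. Any two $V,V'$ of these four processes satisfy*

$$\mathbb E|V_1-V_1'|^2\le C\big(|V_0-V_0'|^2+\Delta_l\big).$$

*Proof.* Put $\Delta=\Delta_l$, fix a block $[t,t+2\Delta]$, and let $\mathbb E_t$ denote expectation given $W$ up to time $t$. We first check that each process makes the same Euler step up to a small remainder. That is, with $x=V_t$,

$$\begin{gathered}V_{t+2\Delta}=x+2\Delta\,\alpha(x)+\beta(x)(Z+Z')+R+Q,\\ \mathbb E_tR=0,\qquad \mathbb E_t|R|^2\le C\Delta^2,\qquad \mathbb E_t|Q|^2\le C\Delta^3 .\end{gathered}\tag{A.2}$$

Since $h$ is bounded, $H_\Delta(y,Z)$ has mean zero and second moment at most $C\Delta^2$ for every fixed $y$.

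- *Coarse.* Take $R=H_{2\Delta}(x,Z+Z')$ and $Q=0$.
- *Fine.* The point $y=F_\Delta(x,Z)$ satisfies $\mathbb E_t|y-x|^2\le C\Delta$, and $Z'$ is independent of the past up to time $t+\Delta$. Take
$$R=\{\beta(y)-\beta(x)\}Z'+H_\Delta(x,Z)+H_\Delta(y,Z'),\qquad Q=\Delta\{\alpha(y)-\alpha(x)\}.$$
- *Antithetic.* Exchange $Z$ and $Z'$ in the previous case. Given the past up to time $t$, they are independent and identically distributed.
- *Diffusion.* On the block, $\mathbb E_t|V_s-x|^2\le C\Delta$. Take
$$R=\int_t^{t+2\Delta}\{\beta(V_s)-\beta(x)\}\,dW_s,\qquad Q=\int_t^{t+2\Delta}\{\alpha(V_s)-\alpha(x)\}\,ds,$$
and use the Itô isometry and Cauchy–Schwarz.

Now let $e=V_t-V_t'$ and $e+\zeta=V_{t+2\Delta}-V'_{t+2\Delta}$. By (A.2) and the Lipschitz property of $\alpha$ and $\beta$,

$$|\mathbb E_t\zeta|\le C\Delta\big(|e|+\Delta^{1/2}\big),\qquad \mathbb E_t|\zeta|^2\le C\Delta\big(|e|^2+\Delta\big).$$

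Expanding the square and using $2|e|\Delta^{1/2}\le|e|^2+\Delta$, we obtain

$$\mathbb E_t|e+\zeta|^2+\Delta\le(1+C\Delta)\big(|e|^2+\Delta\big).$$

There are $1/(2\Delta)$ blocks, and $(1+C\Delta)^{1/(2\Delta)}\le\exp(C/2)$. $\square$

**Lemma A.2.** *Assume (B1–2). For bounded Lipschitz $\varphi$, $\pi_k^l(\varphi)\to\pi_k(\varphi)$ as $l\to\infty$.*

*Proof.* Drive the $K^l$-chain $(X_n^l)$ by the Brownian motion of (1.1). Applying Lemma A.1 conditionally on successive unit intervals gives $\mathbb E|X_n^l-X_n|^2\le C\Delta_l$ for $n\le k$. The numerator and denominator of (2.1) are expectations of bounded continuous functions of $(X_1,\dots,X_k)$, so their discretized versions converge to them. The denominator is positive. $\square$

The next lemma makes no use of the coupling.

**Lemma A.3.** *Assume (B1–2), and let $\varphi$ be bounded and measurable and $N_p=2^pN_0$. Then $\|D_{l,p}-D_{l,\infty}\|_2\le C2^{-p/2}$ for all $l\ge\underline L$ and $p\ge0$.*

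*Proof.* For one PF at level $s$ with $N$ particles, set

$$\varepsilon_n=\sup_{\|f\|_\infty\le1}\big\|[\hat\eta_n-\eta_n^s](f)\big\|_2 .$$

The initial particles are i.i.d. with law $\eta_1^s$, so $\varepsilon_1\le N^{-1/2}$. By (2.3),

$$[\hat\eta_{n+1}-\eta_{n+1}^s](f)=[\hat\eta_{n+1}-\Psi_n(\hat\eta_n)K^s](f)+[\Psi_n(\hat\eta_n)-\Psi_n(\eta_n^s)](K^s(f)).$$

Let $\|f\|_\infty\le1$. Given the past, the first term is a centred average of $N$ i.i.d. variables of variance at most one, so its norm is at most $N^{-1/2}$. Since $\|K^s(f)\|_\infty\le1$, (A.1) bounds the norm of the second term by $C\varepsilon_n$. Thus $\varepsilon_{n+1}\le N^{-1/2}+C\varepsilon_n$, and $\varepsilon_k\le CN^{-1/2}$ uniformly in $s$.

Let $\mu$ be any of $\mu_p,\mu_p^1,\mu_p^2,\mu_p^3$, and let $s$ be its level. By Section 3, $\mu$ is a convex combination of the empirical measures of level $s$ PFs of sizes $N_q-N_{q-1}$, with weights $(N_q-N_{q-1})/N_p$. Minkowski's inequality gives

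$$\big\|[\mu-\eta_k^s](f)\big\|_2\le\frac{C\|f\|_\infty}{N_p}\sum_{q=0}^p\sqrt{N_q-N_{q-1}}\le C\|f\|_\infty2^{-p/2}.$$

By (A.1), $\|\Psi_k(\mu)(\varphi)-\pi_k^s(\varphi)\|_2\le C2^{-p/2}$. Apply this to each term of $D_{l,p}$ separately. $\square$

The last lemma makes no use of a law of large numbers.

**Lemma A.4.** *Assume (B1–2), and let $\varphi$ be bounded and Lipschitz. Then $\mathbb E[D_{l,p}^2]\le C\Delta_l^{1/2}$ for all $l\ge\underline L$ and $p\ge0$.*

*Proof.* The case $l=\underline L$ holds by boundedness, so let $l>\underline L$. For a triple $u=(x^1,x^2,x^3)$ define its truncated diameter

$$\rho(u)=\min\Big\{1,\ \max_{j,j'}|x^j-x^{j'}|\Big\}.$$

If $f$ is one of the bounded Lipschitz functions $g_1,\dots,g_k,g_k\varphi$, then

$$|f(x^j)-f(x^{j'})|\le C\rho(u). \tag{A.3}$$

We also have

$$\check K^l(\rho)(u)\le C\big(\rho(u)+\Delta_l^{1/2}\big). \tag{A.4}$$

This is trivial if $\rho(u)=1$. Otherwise it follows from Lemma A.1 and Jensen's inequality, applied to the three pairs of components.

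Consider one CPF of any size $N$, and put $S_n=\frac1N\sum_m\rho(U_n^m)$. Fix $n<k$, and let $\underline g^m$ and $\overline g^m$ be the minimum and maximum of $g_n(X_n^{m,j})$ over $j$. By (B2),

$$\frac{\underline g^m}{\sum_r\overline g^r}\le\underline w^m\le\frac CN .$$

Summing the lower bound over $m$ and using (A.3) gives

$$1-\lambda\le\frac{\sum_m(\overline g^m-\underline g^m)}{\sum_m\overline g^m}\le CS_n .$$

Since $\rho\le1$, the conditional mean of $\rho$ at a resampled triple is at most

$$\sum_m\underline w^m\rho(U_n^m)+(1-\lambda)\le CS_n .$$

Hence (A.4) gives $\mathbb E[S_{n+1}]\le C(\mathbb E[S_n]+\Delta_l^{1/2})$. It also gives $\mathbb E[S_1]\le C\Delta_l^{1/2}$, because $\rho(x_0,x_0,x_0)=0$. Therefore $\mathbb E[S_k]\le C\Delta_l^{1/2}$, whatever the value of $N$.

Let $\bar S$ be the average of $\rho$ over all $N_p$ pooled triples at time $k$. It is a convex combination of the variables $S_k$ of the individual runs, so $\mathbb E[\bar S]\le C\Delta_l^{1/2}$. By (A.3), $|[\mu_p^j-\mu_p^2](f)|\le C\bar S$ for $j\in\{1,3\}$ and $f\in\{g_k,g_k\varphi\}$. Then (A.1) yields $|D_{l,p}|\le C\bar S$, and so

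$$\mathbb E[D_{l,p}^2]\le2\|\varphi\|_\infty\,\mathbb E|D_{l,p}|\le C\Delta_l^{1/2}.\qquad\square$$

## References

Statement numbers for [8] and [9] refer to the arXiv versions.

[1] Borghi, G. (2026). Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472.

[2] Crisan, D. & Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.* **50**, 736–746.

[3] Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

[4] Giles, M. B. & Szpruch, L. (2014). Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.* **24**, 1585–1620.

[5] Haji-Ali, A.-L., Nobile, F. & Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* **132**, 767–806.

[6] Jasra, A., Kamatani, K., Law, K. J. H. & Zhou, Y. (2017). Multilevel particle filters. *SIAM J. Numer. Anal.* **55**, 3068–3096.

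[7] Jasra, A., Law, K. J. H. & Yu, F. (2022). Unbiased filtering of a class of partially observed diffusions. *Adv. Appl. Probab.* **54**, 661–687.

[8] Jasra, A., Maama, M. & Ombao, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

[9] Jasra, A., Maama, M. & Ombao, H. (2024). An improved unbiased particle filter. *Monte Carlo Methods Appl.*, doi:10.1515/mcma-2023-2024. arXiv:2302.09978.

[10] McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17**, 301–315.

[11] Milstein, G. N. & Tretyakov, M. V. (2004). *Stochastic Numerics for Mathematical Physics*. Springer.

[12] Rhee, C.-H. & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

[13] Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo. *Oper. Res.* **66**, 448–462.
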